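# Smallest confidence regions and nonnegative error estimates for sketched regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch compresses a regression with $n$ observations and $p$ covariates to $k$ rows, where $p<k<n$. Browne and Andrews obtained pivotal quantities for the Gaussian sketch. We determine how far the resulting confidence regions can be improved. Among all sketches drawn independently of the data, and all regions valid for every data set, we find a pair with the smallest worst-case expected standardized volume. The solution is exact for every $n$, $k$, $p$ and level. It uses a whitened Gaussian sketch and a pivot with an explicit density that, for $p\ge2$, is not spherical. The optimal region is then strictly smaller than the $F$-type ellipsoid from the same sketch. When $n^{2/3}\log n\ll p\ll n$, the log volume ratio is asymptotic to $p^3/(12n^2)$. For the model parameter under repeated Gaussian sampling, the whitened ellipsoid is optimal. For partial sketching we also find the optimal region, and we settle an open problem of Browne and Andrews. Some data-independent partial sketch admits a nonnegative unbiased estimator of the error if and only if $k\ge n-3$, and none admits one that is always positive.

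## 1 Introduction

Sketching replaces a large regression by a small one whose rows are random combinations of the original rows. Worst-case bounds on the resulting error are surveyed by Woodruff (2014). Ahfock, Astle and Richardson (2021) instead studied its distribution, and gave exact intervals for the Gaussian sketch. Browne and Andrews (2023) developed pivotal quantities for complete and partial sketching that avoid the full model fit.

Let $X$ be an $n\times p$ matrix of full rank and let $y\in\mathbb R^n$. The full data quantities are
$$\beta_F=(X^TX)^{-1}X^Ty,\qquad SSM_F=y^TX\beta_F,\qquad SSR_F=y^Ty-SSM_F .$$
We assume throughout that $SSR_F>0$ and $p<k<n$, and we write $m=n-k$.

An *oblivious sketch* is a random $k\times n$ matrix $S$ whose law does not depend on the data. Examples are the Hadamard and Clarkson–Woodruff sketches, and the Gaussian sketch with independent $N(0,1/k)$ entries. Under *repeated sketching* only $S$ is random. Under *repeated sampling* we also draw $y\sim N(X\beta_0,\sigma^2I)$.

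Let $\beta_s$ and $SSR_s$ come from regressing $y_s=Sy$ on $X_s=SX$. For the Gaussian sketch, Browne and Andrews show that
$$\frac{(\beta_s-\beta_F)^TX_s^TX_s(\beta_s-\beta_F)/p}{SSR_s/(k-p)}\sim F_{p,k-p}.\tag{1}$$
Inverting (1) gives an exact confidence ellipsoid $C_s$. They also observe that knowing $SS^T$ permits a more efficient estimator. This raises the question of how small a confidence region can be when any sketch is allowed and all of $S$ is known.

The optimality results that we know of concern point estimation. Dobriban and Liu (2019) showed that orthogonal sketches are asymptotically more accurate than Gaussian ones. Sridhar, Pilanci and Özgür (2020) bounded the error of every estimator based on a Gaussian sketch. The closest work is by Epperly and Webber (2026), who proved that a uniformly random orthonormal sketch minimizes the worst-case squared error of the usual estimator. For inference with such sketches, Wang, Zhang and Dobriban (2024) give asymptotic regions with $p$ fixed.

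In Section 2 we optimize over the sketch and the region together, in finite samples. The lower bound uses the classical invariance method of Hunt and Stein; see Kiefer (1957) and, for confidence sets, Hooper (1982). That triangular equivariant procedures can beat fully equivariant ones goes back to James and Stein (1961). Our contribution is the exact solution for sketching, including the law of the optimal pivot and the size of the gain.

Section 3 treats partial sketching, where $X^Ty$ is observed in place of $y_s$. We give the optimal region and answer the question of Browne and Andrews about positive unbiased error estimates. Proofs are in the appendices.

## 2 Confidence Regions for Complete Sketching

### 2.1 The distribution of the whitened pivot under repeated sketching

Let $S$ be the Gaussian sketch and put $S_w=(SS^T)^{-1/2}S$. This *whitened sketch* is uniform among matrices with orthonormal rows. Let $\beta_w$ and $SSR_w$ come from regressing $S_wy$ on $X_w=S_wX$. Then $\beta_w$ is the more efficient estimator of Browne and Andrews.

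Write $X_w^TX_w=R_w^TR_w$, with $R_w$ upper triangular with positive diagonal, and define
$$t(\beta)=R_w(\beta_w-\beta)/\sqrt{SSR_w}.$$

**Theorem 1.** *Let $r=SSR_w/SSR_F$ and $u=\sqrt r\,t(\beta_F)$. For every data set,*
$$u_i=\epsilon_i\Big\{(1-r)B_i\prod_{j=i+1}^p(1-B_j)\Big\}^{1/2},\qquad i=1,\dots,p,\tag{2}$$
*where $r\sim\mathrm{Beta}(\frac{k-p}2,\frac m2)$, $B_i\sim\mathrm{Beta}(\frac12,\frac{n-i}2)$, the $\epsilon_i$ are uniform signs, and all of these are independent. Hence $t(\beta_F)$ is a pivot. With $\tau_i=1+\sum_{j\ge i}t_j^2$, its density is*
$$f(t)\propto\tau_1^{-k/2}\int_0^1 s^{k/2-1}(1-s)^{(n-3)/2}\Big(1-\frac s{\tau_1}\Big)^{-(k-p+1)/2}\prod_{i=2}^p\Big(1-\frac{s\tau_i}{\tau_1}\Big)^{-1}ds.\tag{3}$$
*Moreover, with independent factors,*
$$\|t(\beta_F)\|^2\overset d=\frac{\chi^2_m}{\chi^2_{k-p}}\times\mathrm{Beta}\Big(\frac p2,\frac{n-p}2\Big).\tag{4}$$

The quantity $\tau_i$ has a direct interpretation. It is the whitened residual sum of squares of $y-X\beta$ on the first $i-1$ covariates, divided by $SSR_w$. An $F$ statistic uses only $\tau_1$, whereas (3) uses the whole nested sequence of models.

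### 2.2 The smallest region for $\beta_F$ under repeated sketching

A region $C\subset\mathbb R^p$ may depend measurably on $(S,X_s,y_s)$ and on independent randomization. It is *valid* if $P(\beta_F\in C)\ge1-\alpha$ for every data set, where $0<\alpha<1$. Writing $|C|$ for Lebesgue measure, we define the standardized volume
$$V(C)=|C|\,\det(X^TX)^{1/2}\big/SSR_F^{p/2}.$$
This is volume in the usual error norm for sketching, $\|X(\beta-\beta_F)\|/\sqrt{SSR_F}$.

Let $K_\alpha$ be a highest density set of (3) with probability $1-\alpha$, and let $\ell_\alpha=|K_\alpha|$. By Theorem 1, the region
$$C^*_\alpha=\{\beta:t(\beta)\in K_\alpha\}$$
has exact coverage. The law of $V(C^*_\alpha)$ does not depend on the data or on the order chosen for the covariates.

**Theorem 2.** *Take any oblivious sketch with $k$ rows and any valid region $C$. For every nondecreasing convex $\varphi:[0,\infty)\to[0,\infty)$,*
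$$\sup_{X,y}E\,\varphi\{V(C)\}\ \ge\ E\,\varphi\{V(C^*_\alpha)\}.\tag{5}$$
*In addition, for all $v>0$ and $\alpha<\alpha'<1$,*
$$\sup_{X,y}P\{V(C)>v\}\ \ge\ (\alpha'-\alpha)\,P\{V(C^*_{\alpha'})>v\}.\tag{6}$$

Taking $\varphi(v)=v$ shows that $C^*_\alpha$ is minimax for expected volume. Inequality (6) controls typical volume, which can be far below expected volume when $p$ is large.

*Remark.* The proof also covers a single coefficient, which we may place last. The optimal set is the interval $|t_p(\beta)|\le c$, calibrated from $t_p^2\overset d=B_p\,\chi^2_m/\chi^2_{k-p}$. Likewise, if the sketch is Gaussian and only $(X_s,y_s)$ is observed, then $C_s$ is itself optimal. For that sketch, any worst-case improvement therefore requires information beyond the sketched data.

### 2.3 Comparison with the ellipsoids

The direct analogue of (1) for the whitened sketch is $C_w=\{\beta:\|t(\beta)\|^2\le c_\alpha\}$, where $c_\alpha$ is the $1-\alpha$ quantile of (4). Let $\ell^\circ_\alpha$ be the volume of the ball of squared radius $c_\alpha$. The regions $C_w$ and $C^*_\alpha$ have the same coverage, and their volumes are in the nonrandom ratio $\ell^\circ_\alpha/\ell_\alpha$. Define
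$$a_i=\frac{(n-i)(n-i+1)}{n(n-p)},\qquad \Delta=\frac12\sum_{i=1}^p\log a_i=\frac12\sum_{j=1}^{p-1}\log\Big\{1+\frac{j(p-j)}{n(n-p)}\Big\}.$$

**Theorem 3.** *If $p\ge2$, then $\ell_\alpha<\ell^\circ_\alpha$. If $p\le\gamma n$ with $\gamma<1$, then*
$$\Big|\log\frac{\ell^\circ_\alpha}{\ell_\alpha}-\Delta\Big|\le c\,\frac{(p\log n)^{3/2}}{n},\tag{7}$$
*where $c$ depends only on $\alpha$ and $\gamma$. The bound (7) also holds when $\ell_\alpha$ is replaced by the volume of the ellipsoid $\sum_ia_it_i^2\le c'$ that has probability $1-\alpha$.*

When $p\to\infty$ and $p/n\to0$, we have $\Delta\sim p^3/(12n^2)$. Thus the volume ratio tends to one if $p\ll n^{2/3}/\log n$, and it diverges if $n^{2/3}\log n\ll p\le\gamma n$. It grows exponentially when $p$ is proportional to $n$.

We next compare all three regions through $V^{2/p}$, which is proportional to a squared mean radius. Let $\bar n$ and $\bar k$ be the geometric means of $n,\dots,n-p+1$ and of $k,\dots,k-p+1$.

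**Corollary 1.** *Fix $\alpha$. Let $p$, $k-p$ and $n-k$ tend to infinity, with $p/n$ bounded away from one. Up to factors that tend to one in probability,*
$$V(C_s)^{2/p}=\frac{2\pi e}{\bar k},\qquad V(C_w)^{2/p}=\frac{2\pi e}{\bar k}\,\frac{(n-k)\,\bar n}{n(n-p)},\qquad V(C^*_\alpha)^{2/p}=\frac{2\pi e}{\bar k}\,\frac{n-k}{\bar n}.$$
*For any oblivious sketches, any valid regions and any $0<\delta<1$,*
$$\liminf\ \sup_{X,y}P\Big\{V(C)^{2/p}>(1-\delta)\frac{2\pi e}{\bar k}\,\frac{n-k}{\bar n}\Big\}\ge1-\alpha .$$

In this regime the squared radius given by (1) can be reduced by the factor $(n-k)/\bar n$, and in the worst case by no more. This factor lies between $1-k/n$ and $(1-k/n)^{1/2}$. The radius of $C_s$ is therefore asymptotically optimal exactly when $k/n\to0$.

### 2.4 The smallest region for $\beta_0$ under repeated sampling

Now call $C$ valid if it covers $\beta_0$ with probability at least $1-\alpha$ for all $(X,\beta_0,\sigma)$. Standardize its volume with $\sigma^2$ in place of $SSR_F$. In this setting the nested models give no advantage.

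**Theorem 4.** *Under repeated sampling, let $C^*_\alpha$ be the ellipsoid on which $(k-p)\|t(\beta)\|^2/p$ is at most the $1-\alpha$ quantile of $F_{p,k-p}$. It has exact coverage. Inequalities (5) and (6), with suprema over $(X,\beta_0,\sigma)$, hold for every oblivious sketch and every valid region.*

## 3 Confidence Regions and Error Estimates for Partial Sketching

In this section the observations are $(S,X_s,X^Ty,y^Ty)$. We write $SSM_w=y^TX(X_w^TX_w)^{-1}X^Ty$.

### 3.1 The smallest region for $\beta_F$ under repeated sketching

For $p\ge2$, the partial sketch pivots of Browne and Andrews test whether a linear combination of $\beta_F$ is zero. We give a pivot for the whole vector.

Assume $X^Ty\ne0$. Since this vector is observed, we may reparametrize the covariates so that $X^Ty=e_p$, the last coordinate vector. Define
$$z(\beta)=R_w\beta/\sqrt{SSM_w}.$$
Standardize volume with $SSM_F$ in place of $SSR_F$. The reparametrization does not change this standardized volume.

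**Theorem 5.** *The quantity $z(\beta_F)$ is a pivot. For $p=1$ it is $\mathrm{Beta}(k/2,m/2)$. For $p\ge2$ its density is proportional to*
$$z_p^{k/2-p}(1-z_p)^{-(k-p+2)/2}\,h_1^{(n-3)/2}\prod_{i=2}^{p-1}h_i^{-1},\qquad h_i=1-\frac1{z_p}\sum_{j\ge i}z_j^2,$$
*on the set $\|z\|^2<z_p$. Let $C^*_\alpha$ be the preimage under $z$ of a highest density set of probability $1-\alpha$. Then (5) and (6) hold for every oblivious sketch and every valid region based on $(S,X_s,X^Ty,y^Ty)$.*

### 3.2 Nonnegative unbiased estimation of the error

The natural unbiased estimator of $SSR_F$ from a partial sketch can be negative. Browne and Andrews pose as an open problem the search for an unbiased estimator of $SSR_F$ and $\sigma^2$ that is always positive. They list its inputs as $X_s^TX_s$ and $X_s^Ty$. The second product is not conformable, and from the context we read it as $X^Ty$.

Obstructions to nonnegative unbiased estimation are known in other settings (Jacob and Thiery, 2015). Here there is a sharp threshold in the sketch size.

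**Theorem 6.** *Consider nonnegative estimators based on $(S,X_s,X^Ty,y^Ty)$. Require either unbiasedness for $SSR_F$ under repeated sketching for all data, or unbiasedness for $\sigma^2$ under repeated sampling for all $(X,\beta_0,\sigma)$. In either case:*

1. *If $k\le n-4$, no oblivious sketch admits such an estimator.*
2. *If $n-3\le k<n$, the Gaussian sketch admits one, which is a function of $y^Ty$ and $SSM_w$.*
3. *For every $k<n$, any such estimator equals zero with positive probability for some data set or parameter value.*

*Remark.* The obstruction disappears if $X_s^Ty_s$ is observed as well. Take the Gaussian sketch and $X^Ty\neq0$, and put
$$Y=y^Ty-y^TX\beta_s,\qquad c=y^TX(X_s^TX_s)^{-1}X^Ty/k .$$
Given $X_s$, we have $Y\sim N(SSR_F,\,c\,SSR_F)$. The densities of $Y$ at $x$ and $-x$ are in the ratio $e^{2x/c}$. Hence $E(Y\mid X_s,|Y|)=Y\tanh(Y/c)$, which is unbiased for $SSR_F$ and almost surely positive.

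## 4 Conclusion

We found the minimax volume confidence regions for complete and partial sketching. The lower bounds hold for every oblivious sketch, including the Hadamard and Clarkson–Woodruff sketches. We also showed that a partial sketch can support a nonnegative unbiased error estimate only if it discards at most three rows.

These results describe the information in a sketch and do not account for computation. In particular, whitening a dense sketch is expensive. The worst case ranges over all full-rank designs, so prior knowledge of $X^TX$ may permit smaller regions.

## Appendix A: Complete Sketching Proofs

Let $\mathbb T_d$ be the group of $d\times d$ upper triangular matrices with positive diagonal. Take the QR decompositions $[X,y]=U\theta$ and $S_wU=QG$, where $\theta,G\in\mathbb T_{p+1}$. With $R^TR=X^TX$, write
$$\theta=\begin{pmatrix}R&R\beta_F\\0&\sqrt{SSR_F}\end{pmatrix},\qquad G=\begin{pmatrix}G_1&u\\0&\sqrt r\end{pmatrix},\qquad G\theta=\begin{pmatrix}R_w&R_w\beta_w\\0&\sqrt{SSR_w}\end{pmatrix}.$$
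Multiplying out shows that $u$ and $r$ are the quantities in Theorem 1. It also gives, for any set $C$,
$$t(\beta_F)=u/\sqrt r,\qquad V(C)=|t(C)|\,D,\qquad D=r^{p/2}/\det G_1.\tag{8}$$
For the whitened Gaussian sketch, the law of $G$ does not depend on the data. The standard Wishart facts used below can be found in Muirhead (1982).

### Proof of Theorem 1

By rotation invariance, take $U=[e_1,\dots,e_{p+1}]$. The kernel $\mathcal N$ of $S_w$ is a uniform $m$-dimensional subspace. Represent it as the column space of an $n\times m$ standard Gaussian matrix with rows $g_1^T,\dots,g_n^T$.

For $1\le i\le p+1$, put $h_i=1-r-\sum_{j\ge i}u_j^2$. Then $1-h_i$ is the squared distance from $S_we_{p+1}$ to the span of $S_we_1,\dots,S_we_{i-1}$. This equals the squared distance from $e_{p+1}$ to $\mathcal N+\mathrm{span}(e_1,\dots,e_{i-1})$. Hence $h_i$ is a leverage:
$$h_i=g_{p+1}^TA_i^{-1}g_{p+1},\qquad A_i=\sum_{j=i}^ng_jg_j^T .$$
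In particular $1-r=h_{p+1}\sim\mathrm{Beta}\{m/2,(k-p)/2\}$. For $i\le p$, the Sherman–Morrison formula gives
$$u_i^2=h_{i+1}-h_i=\frac{(w^T\zeta)^2}{1+\|\zeta\|^2},\qquad w=A_{i+1}^{-1/2}g_{p+1},\quad \zeta=A_{i+1}^{-1/2}g_i .$$

Let $H$ have rows $g_{i+1}^T,\dots,g_n^T$. Its polar factor $HA_{i+1}^{-1/2}$ is independent of $(A_{i+1},g_i)$, and so of $\zeta$. This polar factor determines $w$ and $h_{i+1},\dots,h_{p+1}$, and $\|w\|^2=h_{i+1}$.

The vector $\zeta$ is spherical, with $\|\zeta\|^2\overset d=\chi^2_m/\chi^2_{k-i+1}$. It is therefore distributed as a standard Gaussian vector in $\mathbb R^m$ divided by an independent $\chi_{k-i+1}$. It follows that $B_i=u_i^2/h_{i+1}$ is $\mathrm{Beta}\{1/2,(n-i)/2\}$ and is independent of $h_{i+1},\dots,h_{p+1}$. Changing the sign of the $i$th column of $U$ changes the sign of $u_i$, and leaves $r$ and the other $u_j$ fixed. This proves (2).

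Given $r$ and $u_{i+1},\dots,u_p$, the density of $u_i$ is a constant times $h_i^{(n-i-2)/2}h_{i+1}^{-(n-i-1)/2}$. Multiplying these densities and that of $r$ gives the joint density
$$\text{const}\times r^{(k-p)/2-1}(1-r)^{-(k-p+1)/2}\,h_1^{(n-3)/2}\prod_{i=2}^ph_i^{-1},\qquad r>0,\ h_1>0.\tag{9}$$
Substitute $u=\sqrt r\,t$, so that $h_i=1-r\tau_i$, and integrate over $r=s/\tau_1$. This gives (3).

Finally, $\|u\|^2/(1-r)=1-\prod_i(1-B_i)$. The product rule for beta variables gives $\prod_i(1-B_i)\sim\mathrm{Beta}\{(n-p)/2,p/2\}$, which yields (4). ∎

### A least favourable distribution of data sets

For an arbitrary oblivious sketch, choose measurably a matrix $S_w$ with $k$ orthonormal rows whose row space contains that of $S$. For any data matrix $A$, the sketch $SA$ is a function of $(S,S_wA)$. We regard any extra randomization as part of $S$.

**Lemma 1.** *Let $d\le k$. Let $U$ be a random $n\times d$ matrix of full rank, independent of $S$, whose law is invariant under left multiplication by orthogonal matrices. Write $S_wU=QG$ with $G\in\mathbb T_d$. Then $S$, $Q$ and $G$ are independent, and the law of $G$ is the same for every sketch. For each $\varepsilon>0$ there is an independent, compactly supported $\theta\in\mathbb T_d$ such that*
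$$d_{TV}\{(G,S,Q,G\theta),\,(G,S,Q,\theta)\}\le\varepsilon .$$

*Proof.* Given $S$, the matrix $S_wU$ is distributed as the first $k$ rows of $U$. It has full rank almost surely, and its law is invariant under rotations of $\mathbb R^k$. This gives the first assertion.

The group $\mathbb T_d$ is solvable and hence amenable. It therefore has Reiter's property (Greenleaf, 1969; Bondar and Milnes, 1981): for each compact $\mathcal K$ and each $\varepsilon>0$, some compactly supported random $\theta$ satisfies $d_{TV}(g\theta,\theta)\le\varepsilon/2$ for all $g\in\mathcal K$. Choose $\mathcal K$ with $P(G\notin\mathcal K)\le\varepsilon/2$ and condition on $G$. ∎

### Proof of Theorem 2

Draw $[X,y]=U\theta$, with $U$ uniform among matrices with orthonormal columns and $\theta$ as in Lemma 1. The set $K=t(C)$ is a function of $(S,Q,G\theta)$. By (8), the region covers $\beta_F$ exactly when $u/\sqrt r\in K$, and its standardized volume is $|K|D$. Both $u/\sqrt r$ and $D$ are functions of $G$.

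Define $\Psi(\ell)=\sup_{|K|\le\ell}\int_Kf$. This is the integral over $[0,\ell]$ of the decreasing rearrangement of $f$. It is therefore concave and continuous on $[0,\infty]$, and $\ell_\alpha$ is the least solution of $\Psi(\ell)=1-\alpha$.

Let $L_\varepsilon$ be the volume of $K$ when $K$ is computed from $(S,Q,\theta)$ instead. That version of $K$ is independent of $G$. Lemma 1 and the validity of $C$ give
$$E\Psi(L_\varepsilon)\ge1-\alpha-\varepsilon,\qquad \sup_{X,y}E\varphi\{V(C)\}\ge E\varphi(L_\varepsilon D)-\varepsilon\sup\varphi$$
for every bounded, continuous, nondecreasing $\varphi\ge0$.

Let $\varepsilon\to0$ along a sequence on which $L_\varepsilon$ converges in law on $[0,\infty]$. We obtain a variable $L$, independent of $D$, such that
$$E\Psi(L)\ge1-\alpha,\qquad \sup_{X,y}E\varphi\{V(C)\}\ge E\varphi(LD).\tag{10}$$
By monotone convergence, (10) extends to every nondecreasing, left-continuous $\varphi\ge0$, with $\varphi(\infty)$ defined as a limit.

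Concavity gives $\Psi(EL)\ge1-\alpha$, so $EL\ge\ell_\alpha$. If $\varphi$ is convex, Jensen's inequality given $D$ yields $E\varphi(LD)\ge E\varphi(\ell_\alpha D)$. Since $V(C^*_\alpha)=\ell_\alpha D$, this proves (5).

For (6), observe that
$$1-\alpha\le E\Psi(L)\le1-\alpha'+P(L>\ell_{\alpha'}).$$
Now apply (10) to the indicator of $(v,\infty)$ and use the independence of $L$ and $D$. ∎

This argument uses only Lemma 1 and the form of (8), so it also proves the remark after Theorem 2. For the last coefficient, use the pivot $t_p$ and standardize length by $R_{pp}/\sqrt{SSR_F}$, so that $D=\sqrt r/G_{pp}$. The density of $t_p$ is symmetric and unimodal because $n-p\ge2$. For an unobserved Gaussian $S$, decompose $SU=QG$ and omit $S$ from the observations. The pivot then has density proportional to $\tau_1^{-k/2}$.

### Proof of Theorem 3

The density (3) is finite and continuous on $\{t_1\ne0\}$. If a centred ball had least volume among sets of probability $1-\alpha$, the Neyman–Pearson lemma and continuity would make $f$ constant on the part of its boundary where $t_1\neq0$. For $p\ge2$, however, (3) is strictly increasing in $\tau_2$ when the other $\tau_i$ are fixed. Hence $\ell_\alpha<\ell^\circ_\alpha$.

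For (7), put $\eta=(p\log n)^{3/2}/n$ and $\varepsilon=2/n$. Constants below depend only on $\alpha$ and $\gamma$. We may assume that $n$ is large, since bounded $n$ leaves finitely many cases. Let $v=u/\sqrt{1-r}$, which is independent of $r$, and let $\lambda_j=-\log(1-B_j)$. Then
$$1-\sum_{j\ge i}v_j^2=\exp\Big(-\sum_{j\ge i}\lambda_j\Big).$$

*Step 1: stability of the level.* By (4), $\log\|t\|^2$ is a sum of three independent variables. Each has a log-concave density and variance at most $\pi^2/2$. Its density $g$ is therefore log-concave, and $\sup g$ is bounded below by an absolute constant.

If $F$ is its distribution function, then $g\circ F^{-1}$ is concave. Hence $g\{F^{-1}(s)\}\ge\min(s,1-s)\sup g$. Since $\log\ell^\circ_\alpha$ equals $\frac p2F^{-1}(1-\alpha)$ plus a term free of $\alpha$,
$$|\log\ell^\circ_{\alpha\pm\varepsilon}-\log\ell^\circ_\alpha|=O(p/n)=O(\eta).\tag{11}$$

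*Step 2: concentration.* The variable $B_j$ is stochastically smaller than $\mathrm{Beta}\{1,(n-j)/2\}$, so $P(\lambda_j>x)\le e^{-(n-p)x/2}$. Suppose that $\Phi(\lambda_1,\dots,\lambda_p)$ is $M$-Lipschitz in each coordinate.

Truncate each $\lambda_j$ at $x_0=6\log n/(n-p)$. This changes $\Phi$ with probability at most $pn^{-3}$, and changes its mean by at most $Mpn^{-3}$. By the bounded differences inequality (McDiarmid, 1989), the truncated function exceeds its mean by $Mx_0(p\log n/2)^{1/2}$ with probability at most $1/n$. Therefore, for some constant $c_1$,
$$P(\Phi>E\Phi+c_1M\eta/p)\le\varepsilon.\tag{12}$$

*Step 3: upper bound on $\ell_\alpha$.* From (2), $Ev_i^2=1/(na_i)$ and $E\|v\|^2=p/n$. Thus $E\sum_i(a_i-1)v_i^2=0$. Also $|a_i-1|\le c_2p/n$, where $c_2=1/(1-\gamma)$. Put $\xi=4c_1c_2\eta/p$. We claim that
$$P\Big\{\sum_ia_iv_i^2>(1+\xi)\|v\|^2\Big\}\le\varepsilon .$$

This is immediate if $\xi\ge c_2p/n$. Otherwise apply (12) to $\Phi=\sum_i(a_i-1-\xi)v_i^2$, whose mean is $-\xi p/n$. Since $\sum_i|\partial v_i^2/\partial\lambda_j|\le2$, we may take $M=4c_2p/n$, and the claim follows.

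The vector $t$ is a positive multiple of $v$. Hence the ellipsoid $\sum_ia_it_i^2\le(1+\xi)c_{\alpha-\varepsilon}$ has probability at least $1-\alpha$. Its volume is at most $\ell^\circ_{\alpha-\varepsilon}\exp(p\xi/2-\Delta)$. With (11), this gives
$$\log\ell_\alpha\le\log\ell^\circ_\alpha-\Delta+O(\eta).$$
The same bound holds for the exactly calibrated ellipsoid.

*Step 4: lower bound on $\ell_\alpha$.* Let $\tilde v$ consist of the first $p$ coordinates of a uniform point on the unit sphere in $\mathbb R^n$. By the proof of (4), $\|\tilde v\|$ and $\|v\|$ have the same law. Their densities are $c_3\hat h_1^{(n-p-2)/2}$ and $c_3\hat h_1^{(n-3)/2}\prod_{i=2}^p\hat h_i^{-1}$, respectively. Here $\hat h_i=1-\sum_{j\ge i}v_j^2$ and $c_3=\pi^{-p/2}\Gamma(n/2)/\Gamma\{(n-p)/2\}$.

The ratio $\Lambda$ of the second density to the first is thus the conditional density of the direction of $v$, given $\|v\|$, with respect to uniform measure. It satisfies
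$$\log\Lambda=\sum_{j=1}^p\Big(j-\frac{p+1}2\Big)\lambda_j .$$
With $\psi$ the digamma function,
$$E\lambda_j=\psi\Big(\frac{n-j+1}2\Big)-\psi\Big(\frac{n-j}2\Big)=\log\frac{n-j+1}{n-j}+O(n^{-2}).$$
Summation by parts gives $E\log\Lambda=\Delta+O(p^2/n^2)$. By (12) with $M=p/2$, there is an $x=\Delta+O(\eta)$ such that $P(\Lambda>e^x)\le\varepsilon$.

Let $\pi(s)$ be the fraction of the sphere of radius $s$ that lies in $K_\alpha$, and put $\phi(s)=\min\{1,e^x\pi(s)\}$. Conditioning on $r$ and $\|v\|$ gives
$$1-\alpha-\varepsilon\le P(t\in K_\alpha,\ \Lambda\le e^x)\le E\phi(\|t\|).$$
Integration in polar coordinates gives $\int\phi(\|t\|)\,dt\le e^x\ell_\alpha$.

Take $\tilde v$ independent of $r$. The vector $\tilde v\{(1-r)/r\}^{1/2}$ has the same norm distribution as $t$. Its density is radially nonincreasing because $n-p\ge2$. The Neyman–Pearson lemma therefore gives $\int\phi(\|t\|)\,dt\ge\ell^\circ_{\alpha+\varepsilon}$. With (11), we obtain $\log\ell_\alpha\ge\log\ell^\circ_\alpha-\Delta-O(\eta)$. ∎

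### Proof of Corollary 1

Write $\approx$ for equality up to a factor that tends to one in probability. A ball of squared radius $c$ has volume $|K|$ with $|K|^{2/p}\approx2\pi ec/p$. As $a\to\infty$, the logarithm of a $\chi^2_a$ or $\mathrm{Beta}(a,b)$ variable differs from the logarithm of its mean by $o(1)$ in $L^1$, uniformly in $b$.

For $C_s$, apply (8) to the decomposition of $SU$, in which $G_{ii}^2\sim\chi^2_{k-i+1}/k$. Then
$$c\approx\frac p{k-p},\qquad r\approx\frac{k-p}k,\qquad(\det G_1)^{2/p}\approx\frac{\bar k}k .$$

For $C_w$, the calculation of the law of $r$, applied with $i-1$ covariates, gives $G_{ii}^2\sim\mathrm{Beta}\{(k-i+1)/2,m/2\}$. Hence
$$c_\alpha\approx\frac{mp}{(k-p)n},\qquad r\approx\frac{k-p}{n-p},\qquad(\det G_1)^{2/p}\approx\frac{\bar k}{\bar n}.$$

Substitution in (8) gives the first two formulas. The third follows from (7), since $\eta/p\to0$ and $e^{2\Delta/p}\approx\bar n^2/\{n(n-p)\}$. None of the formulas depends on the level. The last assertion follows by applying (6) with $\alpha'$ fixed and then letting $\alpha'\to1$. ∎

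### Proof of Theorem 4

Write $X=U_1R$ and $y=X\beta_0+\sigma e$, where $e\sim N(0,I_n)$. Then $[X,y]=U\theta$, where $U=[U_1,e]$ and $\theta$ has $\beta_0$ and $\sigma$ in place of $\beta_F$ and $\sqrt{SSR_F}$.

Equation (8) holds at $\beta_0$, now with independent $u\sim N(0,I_p)$ and $r\sim\chi^2_{k-p}$. The highest density sets of $u/\sqrt r$ are balls, and they give the stated ellipsoid. Take $U_1$ uniform and independent of $e$. Then Lemma 1 applies to $U$, and the proof of Theorem 2 carries over unchanged. ∎

## Appendix B: Partial Sketching Proofs

### Proof of Theorem 5

Write $X=U\theta$ and $S_wU=QG$, with $\theta,G\in\mathbb T_p$. Since $X^Ty=e_p$,
$$\beta_F=\theta^{-1}e_p/\theta_{pp},\qquad SSM_F=\theta_{pp}^{-2},\qquad SSM_w=(G_{pp}\theta_{pp})^{-2}.\tag{13}$$
Let $(u,\sqrt r)$ be the last column of $G$. Then
$$z(\beta_F)=(\sqrt r\,u,\ r),\qquad V(C)=|z(C)|\,r^{-p/2}/\det G .$$
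For $p=1$, $r\sim\mathrm{Beta}(k/2,m/2)$. For $p\ge2$, the pair $(u,r)$ has density (9) with $p-1$ in place of $p$. The change of variables contributes a factor $r^{-(p-1)/2}$ and gives the stated density.

For the lower bound, take $U$ uniform and $\theta$ as in Lemma 1. Choose $y$ so that $X^Ty=e_p$ and $y^Ty$ equals a fixed constant. This is possible because $SSM_F$ is bounded on the compact support of $\theta$. The observations are then functions of $(S,Q,G\theta)$, and the proof of Theorem 2 applies. ∎

### Proof of Theorem 6

*Reduction.* Let $h\ge0$ be an unbiased estimator, and write $b=X^Ty$ and $q=y^Ty$. Under repeated sketching,
$$E_S\,h(S,SX,b,q)=q-b^T(X^TX)^{-1}b\tag{14}$$
whenever the right side is positive. Under repeated sampling, $(b,q)$ is complete for each fixed $X$. After multiplying $h$ by $n-p$, equation (14) therefore holds for almost every such $(b,q)$.

In both cases, Fubini's theorem shows that for almost every $(b,q)$, equation (14) holds for almost every $X$ that makes its right side positive. Fix such a pair with $b\ne0$ and $q>0$. Reparametrize so that $b=\sqrt q\,e_p$, and divide $h$ by $q$.

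Write $X=[Z,x]$. Let $\rho_F$ be the squared distance from $x$ to the column space of $Z$, and let $\rho_w$ be the same quantity for $S_wX$. Then
$$E_S\,h=1-1/\rho_F\quad\text{for almost every }X\text{ with }\rho_F>1.\tag{15}$$

*Part 3.* Give $X$ independent standard Gaussian entries. Let $\mathcal M$ be the projection of $\ker S_w$ onto the orthogonal complement of the column space of $Z$. Almost surely $\mathcal M$ has dimension $m$, and
$$\rho_F=\rho_w+\|P_{\mathcal M}x\|^2 .$$
Given $(S,Z,S_wx)$, the vector $P_{\mathcal M}x$ is a nondegenerate Gaussian on $\mathcal M$. Thus $\rho_F$ has a conditional density $g$ that is positive and continuous on $(\rho_w,\infty)$.

Since $\rho_F\sim\chi^2_{n-p+1}$, equation (15) gives $E[h\,1\{1<\rho_F<1+\varepsilon\}]=O(\varepsilon^2)$. Divide by $\varepsilon$ and apply Fatou's lemma to obtain $E[h\,1\{\rho_w<1\}\,g(1)]=0$. Hence
$$h=0\quad\text{almost surely on }\{\rho_w<1\}.\tag{16}$$
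The event $\rho_w<1<\rho_F$ has positive probability, which proves part 3 under repeated sketching. The conclusion holds for almost every $(b,q)$, so Fubini's theorem gives it under repeated sampling as well.

*Part 1.* Since $\rho_w\le\rho_F$, equations (15) and (16) give $E_S\,h=(1-1/\rho_F)_+$ for almost every $X$.

Now let the rows of $X$ be independent $N(0,\theta^T\theta)$, for a fixed $\theta\in\mathbb T_p$. Write $S_wX=QT$. The pair $(S,Q)$ is independent of $T$, and its law does not depend on $\theta$. Averaging $h$ over this pair gives a function $\bar h(T)\ge0$ with
$$E_\theta\,\bar h(T)=E\big\{1-1/(\theta_{pp}^2\chi^2_{n-p+1})\big\}_+ .\tag{17}$$

If $A\in\mathbb T_p$ has $A_{pp}=1$, then
$$E_\theta\,\bar h(TA)=E_{\theta A}\,\bar h(T)=E_\theta\,\bar h(T)\quad\text{for all }\theta .$$
Completeness of the Wishart family gives $\bar h(TA)=\bar h(T)$ for almost every $T$. For fixed $T$, the map $A\mapsto TA$ is an affine bijection onto the elements of $\mathbb T_p$ with the same last diagonal entry as $T$. By Fubini's theorem, $\bar h(T)=h_0(T_{pp}^2)$ almost everywhere, for some $h_0\ge0$.

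Here $T_{pp}^2=\rho_w\sim\theta_{pp}^2\chi^2_{k-p+1}$, and (16) shows that $h_0=0$ almost everywhere on $(0,1)$. Put $a=(k-p+1)/2$ and $s=1/(2\theta_{pp}^2)$. After multiplication by $s^{-a}e^s$, equation (17) becomes
$$\frac1{\Gamma(a)}\int_1^\infty h_0(x)\,x^{a-1}e^{-s(x-1)}dx=\frac{s^{m/2}}{\Gamma(a+m/2)}\int_1^\infty(x-1)\,x^{a+m/2-2}e^{-s(x-1)}dx .$$
Both sides are finite for every $s>0$. As $s\to\infty$, the left side tends to zero by dominated convergence. The right side is asymptotic to $s^{m/2-2}/\Gamma(a+m/2)$. This forces $m\le3$, which proves part 1.

*Part 2.* Take the whitened Gaussian sketch. If $X^Ty=0$, report $y^Ty$, which equals $SSR_F$. Otherwise put $\rho_F=y^Ty/SSM_F$. By (13), $y^Ty/SSM_w=\rho_FB$, where $B=G_{pp}^2\sim\mathrm{Beta}(a,m/2)$.

Let $\phi(x)=(x-1)_+\,x^{a+m/2-2}$. For a function or measure $\mu$ on $(0,\infty)$, define the fractional integral
$$I^c\mu(x)=\frac1{\Gamma(c)}\int_{(0,x)}(x-\xi)^{c-1}\,\mu(d\xi).$$
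These operators preserve nonnegativity and satisfy $I^cI^{c'}=I^{c+c'}$.

Since $a\ge1$, the function $\phi$ is nondecreasing, and it is convex when $m=3$. In that case its distributional second derivative $d\phi'$ is a positive measure, with a unit atom at $1$. For $m=1,2,3$ respectively, set
$$\omega=I^{1/2}\phi',\qquad \omega=\phi',\qquad \omega=I^{1/2}(d\phi').$$
In each case $\omega$ is a nonnegative, locally integrable function with $I^{m/2}\omega=\phi$. Define
$$h_0(x)=\frac{\Gamma(a)}{\Gamma(a+m/2)}\,x^{1-a}\omega(x).$$
Integrating against the beta density gives
$$E\,h_0(\rho_FB)=\rho_F^{1-a-m/2}\,I^{m/2}\omega(\rho_F)=1-1/\rho_F .$$
Thus $y^Ty\,h_0(y^Ty/SSM_w)$ is nonnegative and unbiased for $SSR_F$. Dividing it by $n-p$ gives a nonnegative unbiased estimator of $\sigma^2$. ∎
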